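\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\newtcolorbox{HighlightBox}{colback=blue!5,colframe=blue!40}
\newtcolorbox[auto counter]{QuestionBox}{colback=green!5,colframe=green!50!black,title={Open Question \thetcbcounter}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\I}{\mathcal I}
\newcommand{\Lh}{\hat L(D,\theta)}

\title{PAC-Chernoff Bounds without Counting Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PAC-Chernoff bound of Masegosa and Ortega controls the generalization gap of each of $k^p$ models by its inverse rate function at level $\frac1n\ln(k^p/\delta)$. It requires a finite class, and it degenerates when $p\gg n$. We remove the count. For finite or infinite classes of non-negative integrable losses, the gap of every model is at most its own inverse rate function at essentially the single-model level $\frac1n\ln(1/\delta)$, plus the expected worst-case gap of the class times an explicit factor. This factor tends to one as the level tends to zero, and we prove that it cannot be lowered. One version of the result contains the original bound with no loss. Under a second-moment condition, a localized version is tight up to $O(\sqrt{\ln n/n})$ for every regularized empirical risk minimizer, whatever the number of parameters. The proofs rest on a new inequality for the Laplace transform of the smallest empirical loss in a class.
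\end{abstract}

\section{Introduction}

Modern predictors often have far more parameters than training examples (Zhang et al., 2017), and they are trained with unbounded losses. Within one architecture, the empirical loss $\Lh$ can be much more concentrated around the expected loss $L(\theta)$ for some models than for others. Masegosa and Ortega (2025) capture this with the rate function $\I_\theta$ of each model. Their main theorem concerns classes with $p$ parameters, each taking $k$ values. It states that, with probability at least $1-\delta$ over a sample $D$ of size $n$, all models satisfy
\begin{equation}\label{eq:source}
L(\theta)\le\Lh+\I_\theta^{-1}\Big(\tfrac1n\ln\tfrac{k^p}{\delta}\Big).
\end{equation}
The authors identify the finiteness of the class as a limitation. The count also matters in the over-parameterized regime. As $s\to\infty$, $\I^{-1}_\theta(s)$ tends to $L(\theta)-m_\theta$, where $m_\theta$ is the essential infimum of the loss. So as $p/n$ grows, \eqref{eq:source} reduces to the trivial statement $\Lh\ge m_\theta$.

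Two lines of work address parts of this problem. The PAC-Bayes-Chernoff bound of Casado et al.\ (2024) allows infinite classes, but it is designed for randomized predictors. A single model pays $\ln(1/\pi(\{\theta\}))$ under a prior $\pi$, and this is infinite for all but countably many models. Concentration inequalities for empirical processes need no count, but they use one tail description for the whole class: a variance bound (Bousquet, 2002), a moment bound (Eshima et al., 2026), or, for bounded losses, the worst rate function with a corrective term (Marchina, 2019).

\subsection{Our Contribution}

Let $\Delta_n=\E\sup_\theta(L(\theta)-\Lh)_+$ be the expected worst-case gap. Theorem~\ref{thm:main} shows that, for any $\eta\in(0,1]$, with probability at least $1-\delta$, all models satisfy
\begin{equation}\label{eq:intro}
L(\theta)\le\Lh+\I_\theta^{-1}(s)+(1+\eta)B_\theta(s)\,\Delta_n,
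\qquad
ns=\ln\tfrac1\delta+O\big(\ln\tfrac{\ln(3/\delta)}{\eta}\big).
\end{equation}
The factor $B_\theta(s)$ depends only on the law of the loss of $\theta$, and it tends to one as $s\to0$ unless that loss is constant. We need no upper bound on the loss, no moment beyond the first, and no finite dimension. The term $\Delta_n$ can also be localized, so that it varies with the model. Four further results complete the picture.
\begin{enumerate}
\item Theorem~\ref{thm:cells} groups models into cells and has no logarithmic overhead. With one model per cell it gives exactly \eqref{eq:source}.
\item Corollary~\ref{cor:cramer} determines the uniformly integrable classes over which the single-model Chernoff exponent holds uniformly. They are those with $\Delta_n\to0$.
\item Theorem~\ref{thm:sharp} shows that $B_\theta(s)$ is the optimal coefficient.
\item Proposition~\ref{prop:tight} extends tightness from interpolators to regularized empirical risk minimizers.
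\end{enumerate}
The main new step is Theorem~\ref{thm:laplace}. All proofs are in Appendix~\ref{app}.

\section{Preliminaries}

The data set $D=(z_1,\dots,z_n)$ consists of independent draws from a distribution $\nu$. A model $\theta\in\Theta$ has a measurable loss $\ell(\cdot,\theta)$, and we write
\[
L(\theta)=\E_\nu\,\ell(z,\theta),\qquad
\Lh=\frac1n\sum_{i=1}^n\ell(z_i,\theta),\qquad
G(\theta)=L(\theta)-\Lh .
\]

\begin{assumption}\label{ass}
The loss takes values in $[0,\infty)$, and $L(\theta)<\infty$ for all $\theta$. The class $\Theta$ is a separable metric space on which $L$ and every map $\ell(z,\cdot)$ are continuous.
\end{assumption}

This assumption is in force throughout. Its second sentence only serves to make suprema measurable. It holds for every finite or countable class under the discrete metric, so it covers the setting of \eqref{eq:source}. It also covers networks with real weights, such as those of Corollary~\ref{cor:nets}.

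\section{The Rate Function and the Expected Gap}\label{sec:rate}

\begin{definition}[Rate Function]
For $\lambda>0$, let $q_\theta(\lambda)=\E_\nu e^{-\lambda\ell(z,\theta)}$. The cumulant-generating function, the rate function and the inverse rate function of $\theta$ are
\[
J_\theta(\lambda)=\lambda L(\theta)+\ln q_\theta(\lambda),\qquad
\I_\theta(a)=\sup_{\lambda>0}\{\lambda a-J_\theta(\lambda)\},\qquad
\I_\theta^{-1}(s)=\inf_{\lambda>0}\frac{J_\theta(\lambda)+s}{\lambda}.
\]
\end{definition}

The function $J_\theta$ is non-negative and convex, and $J_\theta(\lambda)/\lambda$ is non-decreasing. The derivative of $(J_\theta(\lambda)+s)/\lambda$ has the sign of $\lambda J_\theta'(\lambda)-J_\theta(\lambda)-s$. For a non-constant loss, $\lambda J'_\theta-J_\theta$ increases strictly from zero. Hence, for $s>0$, the infimum is either attained at a unique point $\lambda_\theta(s)$ or approached as $\lambda\to\infty$. In the second case we put $\lambda_\theta(s)=\infty$ and $q_\theta(\infty)=\nu(\ell(\cdot,\theta)=0)$.

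\begin{definition}[Tilting Factor]
The tilting factor of $\theta$ at level $s>0$ is
\[
B_\theta(s)=1/q_\theta(\lambda_\theta(s))\in[1,\infty].
\]
\end{definition}

Chernoff's method reweights $\nu$ by the density $e^{-\lambda\ell}/q_\theta(\lambda)$, and $B_\theta(s)$ is the weight that the optimal density gives to a point of zero loss. For a non-constant loss, $\lambda_\theta(s)\to0$ and $B_\theta(s)\to1$ as $s\to0$. If the loss has variance $\sigma_\theta^2\in(0,\infty)$, then $\lambda J'_\theta-J_\theta\sim\sigma_\theta^2\lambda^2/2$ near zero, so $B_\theta(s)-1\sim\sqrt{2s}\,L(\theta)/\sigma_\theta$. For the zero-one loss, $B_\theta(s)\le1/(1-L(\theta))$ at every level.

Chernoff's bound starts from the identity $\E e^{-n\lambda\Lh}=q_\theta(\lambda)^n$. The next theorem extends this identity to a whole class.

\begin{thm}\label{thm:laplace}
(i) For every $\lambda>0$,
\[
\E\sup_{\theta\in\Theta}e^{-n\lambda\Lh}\le\Big(\E\sup_{\theta\in\Theta}\big\{q_\theta(\lambda)+\lambda G(\theta)\big\}\Big)^n .
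\]
(ii) Let $B\ge1$, and let $\Gamma\subseteq\Theta\times(0,\infty)$ be a non-empty set on which $q_\theta(\lambda)\ge1/B$. For every function $a:\Gamma\to\mathbb R$,
\[
\ln\E\sup_{(\theta,\lambda)\in\Gamma}e^{\,a(\theta,\lambda)+n\lambda G(\theta)-nJ_\theta(\lambda)}
\le\E\sup_{(\theta,\lambda)\in\Gamma}\big\{a(\theta,\lambda)+nB\lambda G(\theta)\big\}.
\]
\end{thm}

Both parts are equalities for a single model and a single $\lambda$. With $a=0$, a union bound would put $\ln|\Gamma|$ on the right of (ii). The theorem puts an expected gap there instead, and each model keeps its exact cumulant on the left.

\section{The Expected Gap Replaces the Number of Parameters}\label{sec:main}

\subsection{Bounds for Finite and Infinite Model Classes}

\begin{QuestionBox}
Can a uniform bound keep the exact rate function of every model without paying for the number of models?
\end{QuestionBox}

Our first answer counts groups of models. Each group may be infinite.

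\begin{thm}[Grouped PAC-Chernoff Bound]\label{thm:cells}
Before seeing the data, partition $\Theta$ into countably many cells $\Theta_c$, and choose weights $\pi_c>0$ with $\sum_c\pi_c\le1$ and numbers $\lambda_\theta\in(0,\infty)$. For $\delta\in(0,1)$, put
\[
s_c=\frac1n\ln\frac1{\pi_c\delta},\qquad
B_c=\sup_{\theta\in\Theta_c}\frac1{q_\theta(\lambda_\theta)},\qquad
R_c=\E\sup_{\theta\in\Theta_c}\lambda_\theta G(\theta),
\]
and suppose that $B_c$ and $R_c$ are finite. With probability at least $1-\delta$, for all $c$ and all $\theta\in\Theta_c$,
\[
L(\theta)\le\Lh+\frac{J_\theta(\lambda_\theta)+s_c}{\lambda_\theta}+\frac{B_cR_c}{\lambda_\theta}.
\]
The middle term equals $\I_\theta^{-1}(s_c)$ when $\lambda_\theta=\lambda_\theta(s_c)$.
\end{thm}

A cell with one model has $R_c=0$. Taking $k^p$ such cells with equal weights, and letting each $\lambda_\theta$ tend to its optimal value, gives \eqref{eq:source} exactly.

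The quantity $R_c$ weights each model by its own $\lambda_\theta$. Our main result removes these weights, and it gives each model its own tilting factor.

\begin{definition}[Gap Profile]
Let $C:\Theta\to[0,\infty)$ be any function that does not depend on $D$. Its gap profile, assumed finite, is
\[
\Delta(\theta)=C(\theta)+\E\sup_{\theta'\in\Theta}\big(G(\theta')-C(\theta')\big)_+ .
\]
\end{definition}

The choice $C=0$ gives the constant profile $\Delta_n$. Other choices let simple models pay less than complex ones.

\begin{thm}[Parameter-Free PAC-Chernoff Bound]\label{thm:main}
Let $\Delta$ be a gap profile, $\eta\in(0,1]$ and $s\ge1/n$. Define
\[
\mathcal C(\theta)=\inf_{\lambda>0}\Big\{\frac{J_\theta(\lambda)+s}{\lambda}+\frac{(1+\eta)\Delta(\theta)}{q_\theta(\lambda)}\Big\}.
\]
With probability at least $1-45\,\eta^{-2}\,ns\,e^{-ns}$, for all $\theta\in\Theta$,
\[
L(\theta)\le\Lh+\mathcal C(\theta)\le\Lh+\I_\theta^{-1}(s)+(1+\eta)B_\theta(s)\Delta(\theta).
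\]
For $\delta\in(0,1)$, this probability is at least $1-\delta$ if
\begin{equation}\label{eq:level}
ns=x+\ln(2x),\qquad x=\ln\frac{45}{\eta^2\delta}.
\end{equation}
\end{thm}

\begin{HighlightBox}
The class enters only through its expected gap. The price of confidence is, up to lower-order terms, the Chernoff price of the single model being evaluated.
\end{HighlightBox}

\subsection{The Bound Remains Informative under Over-Parameterization}

Any Rademacher bound can be inserted into Theorem~\ref{thm:main}. Here is one example.

\begin{cor}\label{cor:nets}
Consider real-valued ReLU networks $f_\theta(x)=W_h\sigma(W_{h-1}\cdots\sigma(W_1x))$ of any fixed widths, with real weights and $\|W_j\|_F\le A_j$. Let the loss be $\ln(1+e^{-yf_\theta(x)})$, where $y\in\{-1,1\}$ and $\E\|x\|^2<\infty$. With $s$ as in \eqref{eq:level} and probability at least $1-\delta$, all these networks satisfy
\[
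L(\theta)\le\Lh+\I_\theta^{-1}(s)+2(1+\eta)B_\theta(s)\big(1+\sqrt{2h\ln2}\big)\Big(\prod_{j=1}^hA_j\Big)\sqrt{\frac{\E\|x\|^2}{n}} .
\]
\end{cor}

Fix $\eta$, $\delta$ and a network with non-constant loss, and widen the network with zero weights so that $p/n\to\infty$. The complexity term above stays $O(n^{-1/2})$. The one in \eqref{eq:source} tends to $L(\theta)-m_\theta>0$.

\subsection{A Vanishing Expected Gap Is Necessary and Sufficient}

\begin{cor}\label{cor:cramer}
Suppose that $\bar L=\sup_\theta L(\theta)<\infty$. For $s,\gamma>0$, let $P_n(s,\gamma)$ be the probability that some model has $G(\theta)>\I_\theta^{-1}(s)+\gamma$. Then
\[
P_n(s,\gamma)\le\exp\Big(-ns+n\,\frac s\gamma\,e^{s\bar L/\gamma}\Delta_n\Big).
\]
If the losses are uniformly integrable, then
\[
\Delta_n\to0\quad\Longleftrightarrow\quad
\limsup_{n\to\infty}\frac1n\ln P_n(s,\gamma)\le-s\ \text{ for all }s,\gamma>0 .
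\]
\end{cor}

Thus, up to an arbitrarily small slack, $k^p$ can be replaced by a subexponential factor exactly when the class satisfies a one-sided uniform law of large numbers.

\section{The Bound Is Tight beyond Interpolation}\label{sec:tight}

By Cram\'er's theorem, the rate function in \eqref{eq:intro} is already optimal for one model. It remains to examine the term that we added.

\begin{QuestionBox}
Can the tilting factor, or the gap profile that it multiplies, be made smaller?
\end{QuestionBox}

One might hope to replace $B_\theta(s)$ by one. This fails arbitrarily close to any prescribed loss distribution of the following kind.

\begin{thm}\label{thm:sharp}
Let $s>0$. Let $Y$ be a non-constant integrable loss with essential infimum zero, whose optimal $\lambda$ at level $s$ is finite. For every $b<1$ and all sufficiently small $\epsilon>0$, there are a distribution and a countable class, with every loss between $Y$ and $Y+\epsilon$, such that
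\[
\liminf_{n\to\infty}\frac1n\ln\P\Big(\exists\theta:\ G(\theta)>\I_\theta^{-1}(s)+b\,B_\theta(s)\Delta_n\Big)>-s .
\]
\end{thm}

For every $b>1$, Theorem~\ref{thm:main} shows that the corresponding upper limit is at most $-s$. So $B_\theta(s)$ is the exact threshold.

Masegosa and Ortega show that \eqref{eq:source} is tight when the training loss is close to zero. With a suitable profile, Theorem~\ref{thm:main} is tight for the output of regularized training, however large its training loss.

\begin{prop}\label{prop:tight}
Suppose that $\sup_\theta\E_\nu\ell(z,\theta)^2\le v$ with $0<v<\infty$. Given a regularizer $r:\Theta\to[0,\infty)$, let $F(D)=\inf_\theta\{\Lh+r(\theta)\}$, and use the profile of
\[
C(\theta)=L(\theta)+r(\theta)-\E F\ \ge0 .
\]
Take $s$ as in \eqref{eq:level} and put $\kappa=(1+\eta)e^{\sqrt{2s}}$. With probability at least $1-2\delta$, every $\theta$ with $\Lh+r(\theta)\le F(D)+\epsilon$ satisfies
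\[
0\le\Lh+\mathcal C(\theta)-L(\theta)\le\kappa\epsilon+\sqrt v\Big(\sqrt{2s}+\kappa-1+\frac{2\kappa}{\sqrt{n\delta}}\Big).
\]
\end{prop}

For fixed $\delta$ and $\eta=n^{-1/2}$, the right side is $(1+o(1))\epsilon+O(\sqrt{v\ln n/n})$. The constants do not depend on the class or the regularizer.

\section{Related Work}

The rate-function approach to interpolators is due to Masegosa and Ortega (2025). Casado et al.\ (2024) extend it to posteriors $\rho$, at level $(\mathrm{KL}(\rho\|\pi)+\ln(n/\delta))/(n-1)$. For deterministic predictors this does not remove the count, since every prior on $k^p$ models gives some model mass at most $k^{-p}$.

The closest results in probability descend from Talagrand (1996). Suppose that $\bar L\le1$ and that all variances are at most $\sigma^2$. Put $S=n\sup_\theta G(\theta)$ and $\varphi(\lambda)=e^\lambda-1-\lambda$. Bousquet (2002) and Theorem~\ref{thm:laplace}(ii) give, respectively,
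\[
\ln\E e^{\lambda S}\le n\sigma^2\varphi(\lambda)+(\lambda+2\varphi(\lambda))\,\E S,
\qquad
\ln\E e^{\lambda S}\le n\sup_\theta J_\theta(\lambda)+\lambda e^\lambda\,\E S .
\]
Our first term is the exact one, and it is finite even when $\sigma^2$ is not. The coefficients of $\E S$ agree to second order in $\lambda$, and Bousquet's is smaller beyond that order. Our inequality also holds for non-identically distributed samples, where it sharpens a bound of Klein and Rio (2005); see Appendix~\ref{app:rate}.

Exact exponents were obtained by Rio (2001) for classes of sets. For uniformly bounded classes, Marchina (2019) obtains the Legendre transform of $\sup_\theta J_\theta$, up to a corrective term. Theorem~\ref{thm:main} drops boundedness and uses each model's own rate function. Its correction is linear in the expected gap, with the optimal coefficient. Eshima et al.\ (2026) treat unbounded non-negative losses through Rademacher complexity, with a confidence term governed by a uniform moment bound. Corollary~\ref{cor:cramer} is a one-sided relative of the large deviation principles of Wu (1994).

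With $a=0$, the expectation on the left of Theorem~\ref{thm:laplace}(ii) is a Shtarkov integral. Gr\"unwald and Mehta (2019) relate such integrals to Rademacher complexity for bounded losses. The Gaussian counterpart of (ii) is the Wills functional inequality (Vitale, 1996). Our proof follows the infimum-convolution method of Maurey (1991): prove an inequality for one sample, then tensorize. The case $B=1$ of Lemma~\ref{lem:tensor} can be deduced from the inequalities of Samson (2007). That case yields the Poissonized cumulant $\E[e^{-\lambda\ell}-1+\lambda\ell]$, which is larger than $J_\theta$ and involves the second moment where $J_\theta$ involves the variance. The new ingredient is the extension to $B>1$, which recovers the exact cumulant.

\section{Conclusions and Limitations}

The PAC-Chernoff bound does not need a finite class. The expected gap can take over the role of the parameter count, while each model keeps its exact rate function. The optimal coefficient of the expected gap is the tilting factor.

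\subsection{Discussion of Limitations}

Like \eqref{eq:source}, our bounds are oracle bounds. A numerical guarantee requires an estimate of the gap profile, as in Corollary~\ref{cor:nets}. For a class that can fit arbitrary labels, $\Delta_n$ is not small, and one must use cells or a non-constant profile. Theorem~\ref{thm:sharp} establishes optimality to first order in the expected gap, and nonlinear improvements may be possible for large gaps. We do not know whether the slack $\eta$ and the overhead in \eqref{eq:level} can be removed. Theorem~\ref{thm:cells} has neither.

\appendix
\section{Theorems and Proofs}\label{app}

Every random supremum below is that of a function continuous in $(\theta,\lambda,a)$, taken over a deterministic subset of the separable metric space $\Theta\times(0,\infty)\times\mathbb R$. The last coordinate carries offsets such as $C(\theta)$. We may therefore restrict the supremum to a countable dense subset that does not depend on $D$. The same applies to failure events, since they are defined by strict inequalities.

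\subsection{The Rate Function and the Expected Gap (Section~\ref{sec:rate})}\label{app:rate}

Fix $B\ge1$. For a non-negative integrable function $f$, define
\[
U_f(z)=-f(z)+1+\ln B-B\,\E e^{-f},\qquad V_f(z)=B\,(\E f-f(z)).
\]
Both functions are integrable and bounded above.

\begin{lem}\label{lem:one}
For finitely many non-negative integrable functions $f_\tau$ and real numbers $a_\tau$,
\[
\ln\E\exp\max_\tau\{a_\tau+U_{f_\tau}(z)\}\le\E\max_\tau\{a_\tau+V_{f_\tau}(z)\}.
\]
\end{lem}

\begin{proof}
Both sides are continuous in $B$, so assume $B>1$. Put
\[
b_\tau=a_\tau/B+\E f_\tau,\qquad X=\max_\tau\{b_\tau-f_\tau(z)\}.
\]
The right side of the claim is $B\,\E X$. For $b\in\mathbb R$, define
\[
u(b)=\E\min(b,X),\qquad Q(b)=\E e^{-(b-X)_+},\qquad H(b)=1+\ln B+B\big(u(b)-Q(b)\big).
\]

\emph{Step 1: reduction to one parameter.} We have $f_\tau\ge(b_\tau-X)_+$, and $y\mapsto y+e^{-y}$ increases on $[0,\infty)$. Hence
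\[
a_\tau-B\,\E e^{-f_\tau}=B\big(b_\tau-\E[f_\tau+e^{-f_\tau}]\big)\le B\big(u(b_\tau)-Q(b_\tau)\big).
\]
Using $f_\tau\ge(b_\tau-X)_+$ once more gives
\begin{equation}\label{eq:reduce}
\max_\tau\{a_\tau+U_{f_\tau}(z)\}\le\sup_{b\in\mathbb R}\{H(b)-(b-X)_+\}.
\end{equation}

\emph{Step 2: maximization.} The functions $u$ and $Q$ are Lipschitz. For almost every $b$,
\[
u'(b)=\P(X>b),\qquad Q'(b)=u'(b)-Q(b),\qquad H'(b)=BQ(b).
\]
Since $Q$ is continuous and non-increasing, with limits $1$ and $0$, there is $b_0$ with $Q(b_0)=1/B$. For fixed $x$, the derivative of $H(b)-(b-x)_+$ is $BQ(b)-\mathbf 1\{b>x\}$. It is non-negative for $b<\max(b_0,x)$ and non-positive for $b>\max(b_0,x)$. So the supremum in \eqref{eq:reduce} is attained at $\max(b_0,X)$, and its exponential equals
\[
e^{H(b_0)}e^{-(b_0-X)_+}+\int_{b_0}^\infty BQ(b)e^{H(b)}\,\mathbf 1\{X>b\}\,db .
\]

\emph{Step 3: integration.} The expectation of the last display is
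\[
Q(b_0)e^{H(b_0)}+\int_{b_0}^\infty Bu'(b)\,Q(b)e^{H(b)}\,db .
\]
Since $ye^{1-y}\le1$, we have $Qe^H=BQe^{1-BQ}e^{Bu}\le e^{Bu}$. The expectation is therefore at most
\[
e^{Bu(b_0)}+\int_{b_0}^\infty Bu'(b)e^{Bu(b)}\,db=e^{B\,\E X}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:tensor}
For countably many non-negative integrable functions $f_\tau$ and real numbers $a_\tau$,
\[
\ln\E\exp\sup_\tau\Big\{a_\tau+\sum_{i=1}^nU_{f_\tau}(z_i)\Big\}\le\E\sup_\tau\Big\{a_\tau+\sum_{i=1}^nV_{f_\tau}(z_i)\Big\}.
\]
\end{lem}

\begin{proof}
By monotone convergence, we may assume that the family is finite. Subscripts on $\E$ indicate which samples are integrated. For $0\le j\le n$, let
\[
M_j=\max_\tau\Big\{a_\tau+\sum_{i\le j}U_{f_\tau}(z_i)+\sum_{i>j}V_{f_\tau}(z_i)\Big\},
\qquad \Phi_j=\E_{\le j}\exp(\E_{>j}M_j).
\]
The claim is $\Phi_n\le\Phi_0$. Fix $j\ge1$ and put $N=\E_je^{M_j}$. Apply Lemma~\ref{lem:one} to $z_j$, absorbing the other samples into the offsets. This gives $\ln N\le\E_jM_{j-1}$. Also $\ln N\ge\E_jM_j$, so $\ln N$ is integrable. By Jensen's inequality,
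\[
\E_j\exp\big(\E_{>j}[M_j-\ln N]\big)\le\E_{>j}\E_j\big[e^{M_j}/N\big]=1 .
\]
Since $N$ does not depend on $z_j$,
\[
\E_j\exp(\E_{>j}M_j)\le\exp(\E_{>j}\ln N)\le\exp(\E_{\ge j}M_{j-1}).
\]
Integrating over $z_1,\dots,z_{j-1}$ yields $\Phi_j\le\Phi_{j-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:laplace}]
(i) Let $A=\E\sup_\theta\{q_\theta(\lambda)+\lambda G(\theta)\}$, which is positive. If $A\ge1$, the claim is trivial. Otherwise, apply Lemma~\ref{lem:tensor} with $B=1/A$, $f_\theta=\lambda\ell(\cdot,\theta)$ and $a_\theta=nBq_\theta(\lambda)$. It gives
\[
\ln\E\sup_\theta e^{-n\lambda\Lh}+n(1+\ln B)\le nBA=n,
\]
which is the claim.

(ii) For $(\theta,\lambda)\in\Gamma$, take $f=\lambda\ell(\cdot,\theta)+\ln(Bq_\theta(\lambda))$. This function is non-negative by hypothesis, and $\E e^{-f}=1/B$. Hence $U_f=-\lambda\ell(\cdot,\theta)-\ln q_\theta(\lambda)$, and
\[
\sum_iU_f(z_i)=n\lambda G(\theta)-nJ_\theta(\lambda),\qquad\sum_iV_f(z_i)=nB\lambda G(\theta).
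\]
Now apply Lemma~\ref{lem:tensor}.
\end{proof}

\paragraph{Non-identically distributed samples.} The proof of Lemma~\ref{lem:tensor} is unchanged if the functions and distributions depend on $i$. Let $X_{i,\tau}\le1$ be centered and independent across $i$, and let $S=\sup_\tau\sum_iX_{i,\tau}$. The argument for (ii), with losses $1-X_{i,\tau}$ and $B=e^\lambda$, gives
\[
\ln\E e^{\lambda S}\le\sup_\tau\sum_i\ln\E e^{\lambda X_{i,\tau}}+\lambda e^\lambda\,\E S .
\]
Put $w=\sup_\tau\sum_i\E X_{i,\tau}^2+2\E S$. Bennett's estimate $\ln\E e^{\lambda X}\le\varphi(\lambda)\E X^2$ and a comparison of power series give $\ln\E e^{\lambda(S-\E S)}\le w\lambda^2/(2-\lambda)$ for $0<\lambda<2$. Taking $\lambda=2x/(2w+x)$ yields
\[
\P(S\ge\E S+x)\le e^{-x^2/(2w+x)}.
\]
The corresponding bound of Klein and Rio (2005) has denominator $2w+3x$.

\subsection{The Expected Gap Replaces the Number of Parameters (Section~\ref{sec:main})}

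\begin{proof}[Proof of Theorem~\ref{thm:cells}]
Apply Theorem~\ref{thm:laplace}(ii) to the pairs $(\theta,\lambda_\theta)$ with $\theta\in\Theta_c$, taking $a=0$ and $B=B_c$. By Markov's inequality,
\[
\P\Big(\sup_{\theta\in\Theta_c}\{\lambda_\theta G(\theta)-J_\theta(\lambda_\theta)\}>s_c+B_cR_c\Big)\le e^{-ns_c}=\pi_c\delta .
\]
Sum over $c$ and rearrange.

To recover \eqref{eq:source}, use singleton cells and $s=\frac1n\ln(k^p/\delta)$. For $\gamma>0$, choose each $\lambda_\theta$ so that $(J_\theta(\lambda_\theta)+s)/\lambda_\theta\le\I_\theta^{-1}(s)+\gamma$. The event that some model has $G(\theta)>\I_\theta^{-1}(s)+\gamma$ then has probability at most $\delta$. These events increase to the failure event of \eqref{eq:source} as $\gamma\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $t=ns\ge1$, $\rho=\sqrt{1+\eta}$, $Z=\sup_\theta(G(\theta)-C(\theta))_+$ and $R=\E Z$. Call a pair $(\theta,\lambda)$ \emph{bad} if
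\[
G(\theta)>\frac{J_\theta(\lambda)+s}{\lambda}+\frac{\rho^2(C(\theta)+R)}{q_\theta(\lambda)} .
\]
We must bound the probability that a bad pair exists. If $R=0$, then $G\le C$ almost surely and there is none. So assume $R>0$.

A bad pair with $1/q_\theta(\lambda)\ge e^t$ forces $Z>e^tR$. By Markov's inequality, this has probability at most $e^{-t}$.

Every other pair belongs to one of the sets
\[
\Gamma_{ij}=\big\{(\theta,\lambda):\ \rho^{i-1}\le1/q_\theta(\lambda)<\rho^i,\quad j-1<n\rho^i\lambda R\le j\big\},
\]
where $1\le i\le\lceil t/\ln\rho\rceil$ and $j\ge1$. Apply Theorem~\ref{thm:laplace}(ii) to a non-empty $\Gamma_{ij}$, with $B=\rho^i$ and $a(\theta,\lambda)=-nB\lambda C(\theta)$. On this set, $nB\lambda(G(\theta)-C(\theta))\le jZ/R$. Therefore
\[
\E\sup_{\Gamma_{ij}}\exp\big(n\lambda G(\theta)-nJ_\theta(\lambda)-nB\lambda C(\theta)\big)\le e^j .
\]
On $\Gamma_{ij}$ we also have $\rho^2/q_\theta(\lambda)\ge\rho B$. Since $C\ge0$, a bad pair makes the exponent in the last display exceed $t+\rho(j-1)$. So $\Gamma_{ij}$ contains a bad pair with probability at most
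\[
e^{j-t-\rho(j-1)}=e^{1-t}e^{-(\rho-1)(j-1)} .
\]
Now $\rho-1\ge\ln\rho\ge\eta/3$. Hence there are at most $4t/\eta$ values of $i$, and
\[
\sum_{j\ge1}e^{-(\rho-1)(j-1)}\le1+\frac1{\rho-1}\le\frac4\eta .
\]
The total failure probability is at most $e^{-t}(1+16et/\eta^2)\le45te^{-t}/\eta^2$.

The second inequality of the theorem follows by letting $\lambda\to\lambda_\theta(s)$. Finally, under \eqref{eq:level} we have $t\le2x$, so $te^{-t}=te^{-x}/(2x)\le e^{-x}=\eta^2\delta/45$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nets}]
Put $A=\prod_jA_j$. The loss is at most $\ln2+A\|x\|$, so Assumption~\ref{ass} holds by dominated convergence. The zero network has $G=0$, so $\Delta_n=\E\sup_\theta G(\theta)$. The loss is $1$-Lipschitz in the network output. Symmetrization and contraction (Boucheron et al., 2013, Chapter 11) therefore give
\[
\Delta_n\le\frac2n\,\E\sup_\theta\sum_i\varepsilon_if_\theta(x_i),
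\]
where the $\varepsilon_i$ are independent uniform signs. Golowich et al.\ (2018, Theorem 1) prove that, for fixed inputs,
\[
\E_\varepsilon\sup_\theta\sum_i\varepsilon_if_\theta(x_i)\le A\big(1+\sqrt{2h\ln2}\big)\Big(\sum_i\|x_i\|^2\Big)^{1/2}.
\]
Apply Jensen's inequality and then Theorem~\ref{thm:main} with $C=0$.
\end{proof}

We will use two elementary estimates. The first is Jensen's inequality, and the second follows from $\ln y\le y-1$:
\begin{equation}\label{eq:elem}
q_\theta(\lambda)\ge e^{-\lambda L(\theta)},\qquad
J_\theta(\lambda)\le\E[e^{-\lambda\ell}-1+\lambda\ell]\le\E\min\big(\lambda\ell,\ \lambda^2\ell^2/2\big).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:cramer}]
Put $\Lambda=s/\gamma$ and $\lambda_\theta=\min(\lambda_\theta(s),\Lambda)$. Since $J_\theta(\lambda)/\lambda$ is non-decreasing,
\[
\frac{J_\theta(\lambda_\theta)+s}{\lambda_\theta}\le\I_\theta^{-1}(s)+\gamma .
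\]
A violating model therefore has $\lambda_\theta G(\theta)-J_\theta(\lambda_\theta)>s$. By \eqref{eq:elem}, Theorem~\ref{thm:laplace}(ii) applies to these pairs with $a=0$ and $B=e^{\Lambda\bar L}$. Its right side is at most $nB\Lambda\Delta_n$. Markov's inequality gives the first claim, and with it the forward implication.

For the converse, take $\lambda=\sqrt s$ in \eqref{eq:elem}:
\[
\sup_\theta\I_\theta^{-1}(s)\le\sqrt s+\sup_\theta\E\min\big(\ell,\sqrt s\,\ell^2/2\big).
\]
By uniform integrability, this tends to zero with $s$. If $P_n(s,\gamma)\to0$ for all $s,\gamma>0$, then $\sup_\theta G(\theta)_+\to0$ in probability. This variable is bounded by $\bar L$, so $\Delta_n\to0$.
\end{proof}

\subsection{The Bound Is Tight beyond Interpolation (Section~\ref{sec:tight})}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $z=(Y,\xi_1,\xi_2,\dots)$, where the $\xi_j$ are independent fair bits, independent of $Y$. Take $\Theta=\mathbb N$ and
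\[
\ell(z,j)=Y+\xi_j(\epsilon-Y)_+,\qquad d=\tfrac12\E(\epsilon-Y)_+>0 .
\]
All these losses have the same law, with mean $\E Y+d$. We give its quantities the subscript $\epsilon$, and those of $Y$ the subscript $0$. Write $\lambda_0=\lambda_0(s)$.

Almost surely, some $j$ has $\xi_j=0$ on all $n$ samples. With $\bar Y_n$ the sample mean of $Y$, it follows that
\begin{equation}\label{eq:maxgap}
\max_jG(j)=d+\E Y-\bar Y_n .
\end{equation}
The law of large numbers in $L^1$ then gives $\Delta_n\to d$.

For $Y<\epsilon$, convexity gives $e^{-\lambda_0Y}-e^{-\lambda_0\epsilon}\ge\lambda_0e^{-\lambda_0\epsilon}(\epsilon-Y)$. Hence
\[
q_\epsilon(\lambda_0)\le q_0(\lambda_0)\big(1-\lambda_0e^{-\lambda_0\epsilon}B_0(s)\,d\big).
\]
Using $\lambda_0$ in the definition of $\I_\epsilon^{-1}$, we obtain
\begin{equation}\label{eq:shift}
\I_\epsilon^{-1}(s)\le\E Y+d+\frac{\ln q_\epsilon(\lambda_0)+s}{\lambda_0}\le d+\I_0^{-1}(s)-e^{-\lambda_0\epsilon}B_0(s)\,d .
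\end{equation}

As $\epsilon\to0$, the increasing functions $\lambda J_\epsilon'-J_\epsilon$ converge pointwise to the strictly increasing function $\lambda J_0'-J_0$, by dominated convergence. So $\lambda_\epsilon(s)\to\lambda_0$. Since $|q_\epsilon(\lambda)-q_0(\lambda)|\le\lambda\epsilon$, also $B_\epsilon(s)\to B_0(s)$. For all small $\epsilon$ we therefore have $bB_\epsilon(s)<e^{-\lambda_0\epsilon}B_0(s)$.

Fix such an $\epsilon$. By \eqref{eq:shift} and $\Delta_n\to d$, there is $\alpha\in(0,\I_0^{-1}(s))$ such that
\[
\I_\epsilon^{-1}(s)+bB_\epsilon(s)\Delta_n<d+\alpha
\]
for all large $n$. By \eqref{eq:maxgap}, the probability in the theorem is then at least $\P(\E Y-\bar Y_n\ge\alpha)$. Cram\'er's theorem (Dembo and Zeitouni, 1998, Section 2.2) states that this equals $e^{-n\I_0(\alpha)+o(n)}$. Finally, $\I_0$ is convex, $\I_0(0)=0$ and $\I_0(\I_0^{-1}(s))\le s$. Hence $\I_0(\alpha)<s$.
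\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Let $F^{(i)}$ be the value of $F$ after $z_i$ is replaced by an independent copy $z_i'$. For $\gamma>0$, choose from a countable subclass a measurable $\gamma$-minimizer $\hat\theta$ of the objective on $D$. Since the loss is non-negative,
\[
F^{(i)}-F\le\ell(z_i',\hat\theta)/n+\gamma .
\]
The point $z_i'$ is independent of $\hat\theta$. Letting $\gamma\to0$ gives $\E(F^{(i)}-F)_+^2\le v/n^2$. The Efron--Stein inequality $\operatorname{Var}F\le\sum_i\E(F^{(i)}-F)_+^2$ (Boucheron et al., 2013, Theorem 3.1) yields $\operatorname{Var}F\le v/n$.

We have $G(\theta)-C(\theta)=\E F-\Lh-r(\theta)$. Consequently
\[
\Delta(\theta)-C(\theta)=\E(\E F-F)_+\le\sqrt{v/n}.
\]
By Chebyshev's inequality, $F\le\E F+\sqrt{v/(n\delta)}$ with probability at least $1-\delta$. On that event, every $\epsilon$-minimizer satisfies
\begin{equation}\label{eq:lower}
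\Delta(\theta)\le G(\theta)+\epsilon+2\sqrt{v/(n\delta)} .
\end{equation}
Now take $\lambda=\sqrt{2s/v}$ in the definition of $\mathcal C$. By \eqref{eq:elem} and $L(\theta)\le\sqrt v$,
\[
\mathcal C(\theta)\le\sqrt{2vs}+\kappa\Delta(\theta).
\]
Insert \eqref{eq:lower}, subtract $G(\theta)$, and use $G(\theta)\le L(\theta)\le\sqrt v$. This proves the upper inequality. The lower one is Theorem~\ref{thm:main}, which fails with probability at most $\delta$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math. Acad. Sci. Paris}, 334.
\item Casado, I., Ortega, L. A., P\'erez, A., and Masegosa, A. R. (2024). PAC-Bayes-Chernoff bounds for unbounded losses. \emph{NeurIPS}. arXiv:2401.01148.
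\item Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications}, 2nd edition. Springer.
\item Eshima, H., Esposito, A. R., and Paudice, A. (2026). A one-sided McDiarmid-type inequality for heavy tails via reverse KL tensorization. arXiv:2610.21103.
\item Golowich, N., Rakhlin, A., and Shamir, O. (2018). Size-independent sample complexity of neural networks. \emph{COLT}.
\item Gr\"unwald, P. D. and Mehta, N. A. (2019). A tight excess risk bound via a unified PAC-Bayesian--Rademacher--Shtarkov--MDL complexity. \emph{ALT}. arXiv:1710.07732.
\item Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. \emph{Annals of Probability}, 33.
\item Marchina, A. (2019). About the rate function in concentration inequalities for suprema of bounded empirical processes. \emph{Stochastic Processes and their Applications}, 129.
\item Masegosa, A. R. and Ortega, L. A. (2025). PAC-Chernoff bounds: Understanding generalization in the interpolation regime. \emph{Journal of Artificial Intelligence Research}, 82:503--562. arXiv:2306.10947.
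\item Maurey, B. (1991). Some deviation inequalities. \emph{Geometric and Functional Analysis}, 1.
\item Rio, E. (2001). In\'egalit\'es de concentration pour les processus empiriques de classes de parties. \emph{Probability Theory and Related Fields}, 119.
\item Samson, P.-M. (2007). Infimum-convolution description of concentration properties of product probability measures, with applications. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 43.
\item Talagrand, M. (1996). New concentration inequalities in product spaces. \emph{Inventiones Mathematicae}, 126.
\item Vitale, R. A. (1996). The Wills functional and Gaussian processes. \emph{Annals of Probability}, 24.
\item Wu, L. (1994). Large deviations, moderate deviations and LIL for empirical processes. \emph{Annals of Probability}, 22.
\item Zhang, C., Bengio, S., Hardt, M., Recht, B., and Vinyals, O. (2017). Understanding deep learning requires rethinking generalization. \emph{ICLR}.
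\end{list}

\end{document}
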